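\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\GG{\mathcal{G}}
\newcommand\CC{\mathcal{C}}
\newcommand\DD{\mathcal{D}}
\newcommand\ones{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\car}{car}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\Nash}{Nash}
\DeclareMathOperator{\extNash}{extNash}

\title{Counting the Nash equilibria of low-rank bi-matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Feinstein, L\"ohne and Rudloff reduce a low-rank $m\times n$ bi-matrix game to a constrained $k\times k$ game, which they solve by listing its extremal Nash equilibria. We ask how long this list can be. For every $k\ge3$, the maximal length is $(mn/k^2)^{\lfloor k/2\rfloor}$ up to a factor $2^{O(k)}$, and for odd $k$ nondegenerate games attain it. Using the same games, we show that the maximal number of equilibria of a nondegenerate game with a payoff matrix of fixed rank $r$ is $\Theta((mn)^{\lfloor r/2\rfloor})$. We also give an enumeration method that is worst-case optimal for square games.
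\end{abstract}

\section{Introduction}

Every bi-matrix game has an equilibrium \cite{Nash}, and it may have very many. Keiding \cite{Keiding} bounded their number in nondegenerate games by means of McMullen's upper bound theorem for polytopes \cite{McMullen}, and von Stengel \cite{vS} constructed $n\times n$ games with about $2.414^n$ equilibria. Recently, Ickstadt, Theobald and von Stengel \cite{ITS} determined the asymptotic maximum for games with a fixed number $r$ of rows. It has order $n^{\lfloor r/2\rfloor}$.

The number of equilibria is also polynomial if both players have many strategies but the payoff matrices have low rank. Building on \cite{LMM}, Kannan and Theobald \cite[Theorem 3.2]{KT} showed that a nondegenerate $n\times n$ game with $\rank A,\rank B\le r$ has at most $\binom{n}{r+1}^2$ equilibria. Garg, Jiang and Mehta \cite{GJM} enumerate the extremal equilibria in polynomial time if only one of the two ranks is fixed. These results place the exponent of $n$ between $\lfloor r/2\rfloor$ and $2r+2$. We are not aware of an earlier determination of it.

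Feinstein, L\"ohne and Rudloff \cite{FLR} replace a low-rank game by a \emph{reduced game}, whose strategy sets are polytopes in $\R^k$, where $k=\rank(A+tB)$. They prove that the maximal pairs of Nash faces of the two games correspond bijectively, and they solve the reduced game by listing its extremal equilibria. They also observe that the reduction may change the number of extremal equilibria, in their example from $16$ to $12$. This suggests the question studied here: \emph{how many extremal equilibria can the reduced game have?}

For an $m\times n$ game and fixed $k\ge3$, the answer is $\Theta((mn)^{\lfloor k/2\rfloor})$ (Theorem~\ref{thm:main}). For the original game the corresponding maximum is $\Theta((mn)^{k+1})$ (Proposition~\ref{prop:original}), so the reduction more than halves the exponent of the output size. For odd $k$, our lower bound comes from nondegenerate games in which both payoff matrices have rank $k-1$. Together with a matching upper bound, they show that the correct exponent in the bound of Kannan and Theobald is $2\lfloor r/2\rfloor$, whether one rank is bounded or both (Theorem~\ref{thm:rank}).

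The upper bounds rest on the upper bound theorem for chains of faces due to Billera and Ehrenborg \cite{BE}. For the lower bounds we construct a polytope in $\R^{2d+1}$ with two projections to $\R^{2d}$. Under the first, a large family of faces becomes a family of facets with nearly equal normals. Under the second, the same faces are all pierced by one ray. The first image is a polar version of the deformed products of Amenta and Ziegler \cite{AZ}, to whom the existence of planar sections with $\Omega(m^d)$ edges is due. The second projection plays the role of the labels in a unit vector game \cite{SvS,ITS}. The new point is that this can be arranged for both players at once and with a single extra coordinate. Every face in the family of one player then forms an equilibrium with every face in the family of the other.

One related count is not settled. For even $k\ge4$ and $m=n$, we only show that the largest number of maximal pairs of Nash faces is $\Omega(n^{k-2})$ and $O(n^{k-1})$.

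Section~\ref{sec:notation} fixes notation and states the results we cite. Section~\ref{sec:constrained} proves upper bounds for constrained games. Section~\ref{sec:lowrank} contains the constructions and the main results. Section~\ref{sec:computing} deals with enumeration, and Section~\ref{sec:examples} gives two examples.

\section{Notation and preliminaries}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$, and $\ri$ and $\aff$ denote the relative interior and the affine hull. For a matrix $P$, $\conv P$ is the convex hull of its columns. Constants in $O$, $\Omega$ and $\Theta$ depend only on the dimension or rank parameters, not on $m$ or $n$.

Faces are always nonempty, and a polytope $S$ is a face of itself. The \emph{carrier} $\car(x)$ of $x\in S$ is the face that contains $x$ in its relative interior. The face on which $\langle\cdot,z\rangle$ is maximal is denoted by $S^z$. A \emph{chain} is a set of faces that is totally ordered by inclusion.

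\begin{prop}\label{prop:chains}
Let $S$ be a polytope of dimension at most $k$ with at most $m$ vertices, and let $d=\lfloor k/2\rfloor$. Then $S$ has $O(m^d)$ chains. If $m\ge2d$, it has at most $4\cdot3^k\binom md$ pairs of faces $F\subseteq F'$.
\end{prop}
\begin{proof}
We may assume that $S$ has dimension $\kappa\ge1$ and $v$ vertices. By \cite{BE}, the number of chains with any prescribed set of dimensions is at most the corresponding number for the cyclic $\kappa$-polytope with $v$ vertices. That polytope has
\[
\binom{v-\lceil \kappa/2\rceil}{\lfloor \kappa/2\rfloor}+\binom{v-\lfloor \kappa/2\rfloor-1}{\lceil \kappa/2\rceil-1}
\]
facets, each a simplex with $\kappa$ vertices. This number is $O(m^d)$, and it is at most $2\binom md$ if $m\ge2d$. Every chain of proper faces lies in a facet, which gives the first claim. A facet contains at most $3^\kappa$ pairs $F\subseteq F'$ and $2^\kappa-1$ faces. Including the pairs with $F'=S$, we obtain at most $2(3^\kappa+2^\kappa)\binom md$ pairs.
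\end{proof}

A \emph{constrained bi-matrix game} $\GG=(A,B;S,T)$ consists of polytopes $S,T$ of strategies and payoffs $x^\top Ay$ and $x^\top By$. The sets of best responses are the faces $\br(y)=S^{Ay}$ and $\br(x)=T^{B^\top x}$. The set $\Nash\GG$ of \emph{equilibria} consists of the pairs with $x\in\br(y)$ and $y\in\br(x)$. The optimal value functions are
\[
\xi(x)=\max_{y\in T}x^\top By\quad(x\in S),\qquad \eta(y)=\max_{x\in S}x^\top Ay\quad(y\in T),
\]
with value $\infty$ elsewhere.

The following notions are those of \cite{FLR}, except that we identify a face of an epigraph with its projection. A \emph{pair of Nash faces} is a pair $(X,Y)$ with $X\times Y\subseteq\Nash\GG$ such that the graph of $\xi$ over $X$ is a face of $\epi\xi$ and the graph of $\eta$ over $Y$ is a face of $\epi\eta$. A \emph{maximal pair} is one that is maximal under inclusion. An equilibrium is \emph{extremal} if $(x,y,x^\top Ay,x^\top By)$ is not a proper convex combination of such vectors for other equilibria. The extremal equilibria form the set $\extNash\GG$.

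\begin{prop}[{\cite[Propositions 3.4 and 3.5]{FLR}}]\label{prop:flr}
Let $(x,y)\in\Nash\GG$. The faces of $\epi\xi$ and $\epi\eta$ that contain $(x,\xi(x))$ and $(y,\eta(y))$ in their relative interiors form a pair of Nash faces. The equilibrium is extremal if and only if both points are vertices.
\end{prop}

In particular, if $\Nash\GG$ is finite, then every equilibrium is extremal and forms a maximal pair by itself.

An \emph{$m\times n$ game} is a game in which $S\subseteq\R^m$ and $T\subseteq\R^n$ are the probability simplices. It is \emph{nondegenerate} if no mixed strategy has more pure best responses than the size of its support. Such a game has finitely many equilibria.

\section{Upper bounds for constrained bi-matrix games}\label{sec:constrained}

Let $\GG=(A,B;S,T)$, where $S$ has at most $m$ and $T$ has at most $n$ vertices. For faces $F$ of $S$ and $G$ of $T$, we set
\[
X(F,G)=\{x\in F\mid G\subseteq\br(x)\},\qquad Y(F,G)=\{y\in G\mid F\subseteq\br(y)\}.
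\]
Every statement about $\xi$ has a counterpart for $\eta$, which we use as well.

\begin{prop}\label{prop:vertex}
If $X(F,G)\neq\emptyset$, then the graph of $\xi$ over $X(F,G)$ is a face of $\epi\xi$. If $F=\car(x)$ and $G=\br(x)$, then $(x,\xi(x))$ is a vertex of $\epi\xi$ if and only if $x$ is the only solution $x'$ of
\begin{equation}\label{eq:system}
x'\in\aff F,\qquad (x')^\top B(y-y')=0\quad\text{for all } y,y'\in G.
\end{equation}
\end{prop}
\begin{proof}
The epigraph consists of the points $(x',h)$ with $x'\in S$ and $h\ge(x')^\top By$ for all vertices $y$ of $T$. Requiring equality in the constraints of $S$ that are tight on $F$, and in those of the vertices of $G$, yields the graph of $\xi$ over $X(F,G)$. For $F=\car(x)$ and $G=\br(x)$, these are exactly the constraints that are tight at $(x,\xi(x))$. The point is a vertex if and only if these equations have no other solution. Eliminating $h$ gives \eqref{eq:system}.
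\end{proof}

\begin{prop}\label{prop:upper}
Let $\dim S,\dim T\le k$, $d=\lfloor k/2\rfloor$ and $m,n\ge2d$. Then
\[
|\extNash\GG|\le16\cdot9^k\binom md\binom nd.
\]
\end{prop}
\begin{proof}
An equilibrium satisfies $\car(x)\subseteq\br(y)$ and $\car(y)\subseteq\br(x)$. If it is extremal, then these four faces determine $x$ and $y$ by Propositions~\ref{prop:flr} and~\ref{prop:vertex}. Now apply Proposition~\ref{prop:chains} to $S$ and to $T$.
\end{proof}

A maximal pair is determined by two faces. For $m\times n$ games, this is the familiar description of maximal Nash subsets; see \cite{Jansen}.

\begin{prop}\label{prop:maximal}
Every maximal pair has the form $(X(F,G),Y(F,G))$, where $F=\br(y)$ and $G=\br(x)$ for some $(x,y)\in\Nash\GG$.
\end{prop}
\begin{proof}
Let $(X,Y)$ be maximal. Choose $x\in\ri X$ and $y\in\ri Y$, and let $F=\br(y)$ and $G=\br(x)$. Since $X\times\{y\}\subseteq\Nash\GG$, we have $X\subseteq F$. For $y'\in G$, the function $x'\mapsto\xi(x')-(x')^\top By'$ is affine and nonnegative on $X$. It vanishes at $x$ and hence on all of $X$. Thus $X\subseteq X(F,G)$, and in the same way $Y\subseteq Y(F,G)$. By definition, $X(F,G)\times Y(F,G)\subseteq\Nash\GG$. These two sets therefore form a pair of Nash faces by Proposition~\ref{prop:vertex}, and maximality gives equality.
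\end{proof}

In even dimension, only a small fraction of all pairs $(F,G)$ can occur.

\begin{prop}\label{prop:overlay}
Let $S,T\subseteq\R^k$. The number of vertices of $\epi\xi$ and the number of maximal pairs are both
\[
O\bigl(m^{\lfloor k/2\rfloor}n^{\lfloor (k-1)/2\rfloor}+n^{\lfloor k/2\rfloor}\bigr).
\]
For $m=n$, this is $O(n^{k-1})$.
\end{prop}
\begin{proof}
For a face $G$ of $T$, the set $K_G=\{x\in\R^k\mid T^{B^\top x}=G\}$ is convex and closed under positive scaling. By Propositions~\ref{prop:vertex} and~\ref{prop:maximal}, it suffices to count the pairs $(F,G)$ with $F\cap K_G\ne\emptyset$. There are $O(n^{\lfloor k/2\rfloor})$ pairs with $F=S$.

Call a face of $S$ \emph{thin} if its linear span $W$ is a proper subspace of $\R^k$. For $x\in W$, the face $T^{B^\top x}$ is the preimage of a face of the orthogonal projection of $B[T]$ to $W$. Hence a thin face meets $O(n^{\lfloor(k-1)/2\rfloor})$ of the sets $K_G$. By Proposition~\ref{prop:chains}, there are $O(m^{\lfloor k/2\rfloor}n^{\lfloor(k-1)/2\rfloor})$ pairs $(F,G)$ for which $K_G$ meets a thin face $F'\subseteq F$.

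Let $(F,G)$ be one of the remaining pairs. Then $\aff F=\{x\mid\varphi(x)=1\}$ for a linear form $\varphi$, and all proper faces of $F$ are thin. The convex set $K_G\cap\aff F$ meets $F$ and avoids its relative boundary, so it lies in $\ri F$. Let $x^0$ be one of its points.

We claim that the line $\R z$ meets $\ri F$ for every $z\in K_G\setminus\{0\}$. If $\varphi(z)>0$, then $z/\varphi(z)\in\ri F$. Otherwise, the segment from $x^0$ to $z$ contains a point $z'$ with $\varphi(z')=0$. The points before $z'$ lie in the closed cone generated by $F$. So does $z'$, which forces $z'=0$. Hence $z$ is a multiple of $x^0$, and the claim follows.

Now fix $G$ and one such $z$. As $0\notin\aff F$, the line $\R z$ meets $F$ in a single point, which is an endpoint of the segment $S\cap\R z$ and has carrier $F$. Thus $G$ occurs in at most two of the remaining pairs, and there are $O(n^{\lfloor k/2\rfloor})$ of them.
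\end{proof}

\section{Low rank games with many equilibria}\label{sec:lowrank}

We first recall the reduction of \cite{FLR}. Let $\GG=(A,B;S,T)$ be an $m\times n$ game such that, for some $t\ne0$,
\begin{equation}\label{eq:cond}
\dim(\ran A+\ran B)=\rank(A+tB)=\dim(\ran A^\top+\ran B^\top).
\end{equation}
We call this common value $k$ the \emph{reduced size} of $\GG$. Let $A+tB=U\Sigma V^\top$ be a singular value decomposition with $U\in\R^{m\times k}$ and $V\in\R^{n\times k}$. The \emph{reduced game} is
\[
\bar\GG=(\bar A,\bar B;\bar S,\bar T)=(U^\top AV,\;U^\top BV;\;\conv U^\top,\;\conv V^\top).
\]
By \cite[Propositions 4.1 and 4.2, Theorem 4.8]{FLR}, we have $A=U\bar AV^\top$ and $B=U\bar BV^\top$, a pair $(x,y)\in S\times T$ is an equilibrium of $\GG$ exactly if $(U^\top x,V^\top y)$ is one of $\bar\GG$, and the two games have equally many maximal pairs.

Among all $m\times n$ games that satisfy \eqref{eq:cond} with reduced size at most $k$, let $E_k(m,n)$ be the largest value of $|\extNash\bar\GG|$, and let $M_k(m,n)$ be the largest number of maximal pairs. The next lemma allows us to prescribe the reduced game.

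\begin{lem}\label{lem:factor}
Let $A_0,B_0\in\R^{k\times k}$ and $t\ne0$ be such that $A_0+tB_0$ is nonsingular. Let $P\in\R^{k\times m}$ and $Q\in\R^{k\times n}$ have rank $k$. Then the $m\times n$ game with $A=P^\top A_0Q$ and $B=P^\top B_0Q$ satisfies \eqref{eq:cond} with reduced size $k$. Up to invertible linear changes of coordinates, its reduced game is $(A_0,B_0;\conv P,\conv Q)$.
\end{lem}
\begin{proof}
We have $\ran P^\top=\ran(A+tB)\subseteq\ran A+\ran B\subseteq\ran P^\top$, and similarly for the transposes. This gives \eqref{eq:cond}, as well as $P=RU^\top$ and $Q=R'V^\top$ with invertible $R,R'$. Hence $R[\bar S]=\conv P$, $R'[\bar T]=\conv Q$, $\bar A=R^\top A_0R'$ and $\bar B=R^\top B_0R'$.
\end{proof}

All our lower bounds for $E_k$ come from one configuration of vectors. Let $d\ge1$ and $N\ge2$. Write the points of $\R^{2d+1}$ as $(w;u)=(w_1,\dots,w_d;u_0,\dots,u_d)$, and let $a_1,\dots,a_d,b_0,\dots,b_d$ be the corresponding unit vectors. With $\tau_i=2i/N-1$, set
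\[
z_{\ell,i}=a_\ell+\tau_i\,b_{\ell-1}+(-1)^i\,b_\ell\qquad(\ell\in[d],\ 0\le i\le N).
\]
These vectors span $\R^{2d+1}$, because $z_{\ell,0},z_{\ell,1},z_{\ell,2}$ span the same space as $a_\ell,b_{\ell-1},b_\ell$. Define linear maps $\pi,\rho:\R^{2d+1}\to\R^{2d}$ by
\[
\pi(w;u)=(w;u_0,u_1,\dots,u_{d-1}),\qquad \rho(w;u)=(w;u_d,u_1,\dots,u_{d-1}),
\]
and let $g=(1,\dots,1;0,\dots,0)\in\R^{2d}$. For each of the $N^d$ vectors $c\in\{0,\dots,N-1\}^d$, let
\[
I_c=\{(\ell,i)\mid \ell\in[d],\ i\in\{c_\ell,c_\ell+1\}\}.
\]
The next two lemmas describe these index sets under the two maps.

\begin{lem}\label{lem:ray}
For every $c$, the vectors $\pi z_{\ell,i}$, $(\ell,i)\in I_c$, form a basis of $\R^{2d}$. The vectors $\rho z_{\ell,i}$, $(\ell,i)\in I_c$, form a basis in which $g$ has positive coordinates.
\end{lem}
\begin{proof}
Let $(w;u)=\sum_\ell(\lambda_\ell z_{\ell,c_\ell}+\mu_\ell z_{\ell,c_\ell+1})$. With $\theta_\ell=\tau_{c_\ell}\lambda_\ell+\tau_{c_\ell+1}\mu_\ell$ and $\theta_{d+1}=0$, we have $u_0=\theta_1$ and
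\begin{equation}\label{eq:recursion}
w_\ell=\lambda_\ell+\mu_\ell,\qquad u_\ell=(-1)^{c_\ell}(\lambda_\ell-\mu_\ell)+\theta_{\ell+1}\qquad(\ell\in[d]).
\end{equation}
The numbers $w_\ell,\theta_\ell$ determine $\lambda_\ell,\mu_\ell$. So $\pi(w;u)$ determines the coefficients in the order $\ell=1,\dots,d$. By \eqref{eq:recursion}, $\rho(w;u)$ determines them in the order $\ell=d,\dots,1$. Hence both families are bases.

If $\rho(w;u)=g$, then $\lambda_\ell$ and $\mu_\ell$ are the two numbers $(1\pm\theta_{\ell+1})/2$. If $|\theta_{\ell+1}|<1$, they are positive. Then $\theta_\ell$ lies strictly between $\tau_{c_\ell}$ and $\tau_{c_\ell+1}$, so $|\theta_\ell|<1$. The claim follows by downward induction from $\theta_{d+1}=0$.
\end{proof}

\begin{lem}\label{lem:facet}
Let $\delta_\ell=(2N^2)^{-\ell}$. For every $c$ there is a vector $\gamma_c\in\R^{2d}$ such that $\langle\pi z_{\ell,i},\gamma_c\rangle\le\delta_\ell\, i^2$ for all $(\ell,i)$, with equality if and only if $(\ell,i)\in I_c$.
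\end{lem}
\begin{proof}
Write $\gamma_c=(\beta_1,\dots,\beta_d;\alpha_0,\dots,\alpha_{d-1})$ and set $\alpha_d=0$. The required inequalities are
\[
\beta_\ell+\tau_i\,\alpha_{\ell-1}\le\psi_\ell(i),\qquad\text{where }\psi_\ell(i)=\delta_\ell\, i^2-(-1)^i\alpha_\ell .
\]
We choose $\beta_\ell,\alpha_{\ell-1}$ for $\ell=d,\dots,1$, assuming inductively that $|\alpha_\ell|<\delta_\ell/2$. The second differences of $\psi_\ell$ equal $2\delta_\ell\pm4\alpha_\ell$ and are positive. Let $i\mapsto\beta_\ell+\tau_i\alpha_{\ell-1}$ be the affine function that agrees with $\psi_\ell$ at $c_\ell$ and $c_\ell+1$. It is strictly smaller than $\psi_\ell$ at all other $i$. Its slope satisfies
\[
\frac2N|\alpha_{\ell-1}|\le\delta_\ell(2c_\ell+1)+2|\alpha_\ell|<2N\delta_\ell .
\]
Thus $|\alpha_{\ell-1}|<N^2\delta_\ell=\delta_{\ell-1}/2$, and the induction continues.
\end{proof}

For $\varepsilon>0$, set
\[
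p_{\ell,i}=\frac{z_{\ell,i}}{1+\varepsilon\delta_\ell\, i^2},\qquad f_c=g+\varepsilon\gamma_c.
\]
Since $\langle\pi z_{\ell,i},g\rangle=1$, Lemma~\ref{lem:facet} gives
\begin{equation}\label{eq:facet}
\langle\pi p_{\ell,i},f_c\rangle\le1,\quad\text{with equality if and only if }(\ell,i)\in I_c.
\end{equation}
By Lemma~\ref{lem:ray} and $N\ge2$, the convex hull of the points $\pi p_{\ell,i}$ is therefore full-dimensional, and each $I_c$ indexes the vertices of a simplicial facet.

Given $m,n\ge3d$, we use this construction with $N=\lfloor m/d\rfloor-1$ for player~1 and with $N'=\lfloor n/d\rfloor-1$ for player~2. For player~2 we write $q_{\ell,j}$, $J_{c'}$ and $f'_{c'}$ in place of $p_{\ell,i}$, $I_c$ and $f_c$. There are at most $m$ points $p_{\ell,i}$ and at most $n$ points $q_{\ell,j}$.

\begin{prop}\label{prop:odd}
Let $d\ge1$ and $m,n\ge3d$. There is a nondegenerate $m\times n$ game $\GG$ of reduced size $2d+1$ with $\rank A=\rank B=2d$ such that both $\GG$ and $\bar\GG$ have at least $(NN')^d$ equilibria.
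\end{prop}
\begin{proof}
Let $A_0=\pi^\top\rho$ and $B_0=\rho^\top\pi$. The matrix $A_0+B_0$ is nonsingular, since its bilinear form is
\[
2\langle w,w'\rangle+2\sum_{\ell=1}^{d-1}u_\ell u'_\ell+u_0u'_d+u_du'_0 .
\]
We apply Lemma~\ref{lem:factor} to matrices $P$ and $Q$ with columns $p_1,\dots,p_m$ and $q_1,\dots,q_n$. The resulting game has $\rank A=\rank B=2d$ and
\begin{equation}\label{eq:payoffs}
(Ay)_i=\langle\pi p_i,\rho Qy\rangle,\qquad (B^\top x)_j=\langle\pi q_j,\rho Px\rangle .
\end{equation}
Regard $I_c$ and $J_{c'}$ as subsets of $[m]$ and $[n]$. Consider the following conditions, together with their counterparts with the players exchanged.
\begin{enumerate}[(a)]
\item $P$ has rank $2d+1$, and the $w$-coordinates of each column have a positive sum.
\item For every $c$, the vectors $\pi p_i$, $i\in I_c$, form a basis. The vector $f_c$ defined by $\langle\pi p_i,f_c\rangle=1$ for $i\in I_c$ satisfies $\langle\pi p_i,f_c\rangle<1$ for $i\notin I_c$.
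\item For all $c$ and $c'$, the vectors $\rho q_j$, $j\in J_{c'}$, form a basis in which $f_c$ has positive coordinates.
\end{enumerate}
They define an open set of pairs $(P,Q)$. To see that it is nonempty, take the points $p_{\ell,i}$ as columns of $P$, fill up with copies of $p_{1,0}/2$, and do the same for $Q$. Then (a) is clear, and (b) follows from Lemma~\ref{lem:ray} and \eqref{eq:facet}. The cones generated by the bases in (c) do not depend on $\varepsilon$, and they contain $g$ in their interiors by Lemma~\ref{lem:ray}. Since $f_c\to g$ as $\varepsilon\to0$, condition (c) holds for small $\varepsilon$.

Let $(P,Q)$ lie in this open set, and fix $c$ and $c'$. By (c), there is a mixed strategy $y$ with support $J_{c'}$ such that $\rho Qy$ is a positive multiple of $f_c$. By \eqref{eq:payoffs} and (b), its set of pure best responses is $I_c$. Symmetrically, there is a mixed strategy $x$ with support $I_c$ whose set of pure best responses is $J_{c'}$. Hence $(x,y)$ is an equilibrium. The point $Px$ determines $B^\top x$ and thus $c'$. It also determines $c$, because $\pi Px$ lies in the relative interior of the facet indexed by $I_c$. So we have $(NN')^d$ equilibria with pairwise distinct $Px$, and likewise with pairwise distinct $Qy$.

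It remains to choose $(P,Q)$ so that the game is nondegenerate. We require that any $2d+1$ of the points $\pi p_i$ are affinely independent, and that $\det(A_{IJ}\;\ones)\ne0$ for all submatrices $A_{IJ}$ with $|I|=|J|+1\le2d$. We require the same with the players exchanged. Each requirement asks that a polynomial in $(P,Q)$ does not vanish. None of these polynomials is identically zero: as $\pi$ and $\rho$ are surjective, we can take the relevant $\rho q_j$ to be $e_1,e_2,\dots$ and the relevant $\pi p_i$ to be $0,e_1,e_2,\dots$. Hence all requirements hold at some point of the open set.

Now let $y$ be any mixed strategy, with support $J$. By (a), $\rho Qy\ne0$. The points $\pi p_i$ of the pure best responses to $y$ thus lie in a hyperplane, so there are at most $2d$ of them. If there were more than $|J|$, a set $I$ of $|J|+1$ of them would satisfy $A_{IJ}y_J\in\R\ones$, contrary to $\det(A_{IJ}\;\ones)\ne0$. The same argument applies to the other player.
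\end{proof}

In even dimension we use a single pair of Nash faces with many vertices.

\begin{prop}\label{prop:even}
Let $d\ge2$ and $m,n\ge3d$. There is an $m\times n$ game $\GG$ of reduced size $2d$ with $|\extNash\bar\GG|\ge(NN')^d$.
\end{prop}
\begin{proof}
Let $P$ and $Q$ have the columns $\pi p_{\ell,i}$ and $\pi q_{\ell,j}$, repeated as needed, and let $S_0=\conv P$ and $T_0=\conv Q$. Consider the plane
\[
L=\{(w;u_0,\dots,u_{d-1})\mid w_1=\dots=w_d,\ u_1=\dots=u_{d-1}=0\}.
\]
By Lemma~\ref{lem:ray}, some combination of the $z_{\ell,i}$, $(\ell,i)\in I_c$, with positive coefficients is mapped to $g$ by $\rho$, and hence into $L$ by $\pi$. Thus $L$ meets the relative interior of the facet indexed by $I_c$. The hyperplane of this facet does not contain $0$, so it meets $L$ in a line. The facet therefore cuts out an edge of $S_0\cap L$, and different $c$ give different edges. Hence the polygon $S_0\cap L$ has at least $N^d$ vertices. In the same way, $T_0\cap L$ has at least $(N')^d$ vertices.

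Choose an orthonormal basis $v_1,\dots,v_{2d}$ with $v_1,v_2\in L$, and set
\[
A_0=v_1v_3^\top+v_2v_4^\top+\sum_{i\ge5}v_iv_i^\top,\qquad B_0=A_0^\top .
\]
Then $A_0+B_0$ is nonsingular and $\ker A_0=\ker B_0^\top=L$. As $S_0$ and $T_0$ are full-dimensional, the game $(A_0,B_0;S_0,T_0)$ has $X(S_0,T_0)=S_0\cap L$ and $Y(S_0,T_0)=T_0\cap L$. By Propositions~\ref{prop:flr} and~\ref{prop:vertex}, every pair of vertices of these two polygons is an extremal equilibrium. Lemma~\ref{lem:factor} completes the proof.
\end{proof}

We can now answer the question from the introduction.

\begin{thm}\label{thm:main}
Let $k\ge3$, $d=\lfloor k/2\rfloor$ and $m,n\ge3d$. Then
\[
\Bigl(\frac{mn}{4d^2}\Bigr)^{d}\le E_k(m,n)\le16\cdot9^k\Bigl(\frac{\mathrm e^2\,mn}{d^2}\Bigr)^{d}.
\]
If $k$ is odd, the same bounds hold for $M_k(m,n)$, and nondegenerate games achieve the lower bound. If $k$ is even, $M_k(n,n)$ is $\Omega(n^{k-2})$ and $O(n^{k-1})$.
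\end{thm}
\begin{proof}
The polytopes $\bar S$ and $\bar T$ have at most $m$ and $n$ vertices. The upper bound follows from Proposition~\ref{prop:upper} and $\binom md\le(\mathrm em/d)^d$. For $M_k$, use Propositions~\ref{prop:chains} and~\ref{prop:maximal} instead.

For $m,n\ge3d$ we have $N\ge m/(2d)$ and $N'\ge n/(2d)$. The lower bound for even $k$ is then Proposition~\ref{prop:even}. For odd $k$, take the game of Proposition~\ref{prop:odd}. The set $\Nash\bar\GG$ is an image of the finite set $\Nash\GG$, so each of its elements is extremal and forms a maximal pair. The last claim follows from $M_k\ge M_{k-1}$ and Proposition~\ref{prop:overlay}.
\end{proof}

Without the reduction, the output can be much larger.

\begin{prop}\label{prop:original}
For fixed $k\ge1$ and $m,n>k$, the largest value of $|\extNash\GG|$ among $m\times n$ games of reduced size $k$ is $\Theta((mn)^{k+1})$. This order is attained by games whose reduced game has only one equilibrium.
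\end{prop}
\begin{proof}
Let $(x,y)$ be extremal, with supports $I,J$ and with sets $I^*\supseteq I$ and $J^*\supseteq J$ of pure best responses. By Proposition~\ref{prop:vertex}, $x$ is the only vector $x'$ with support in $I$ and $\ones^\top x'=1$ for which $(B^\top x')_j$ is constant on $J^*$. Since $B^\top x'$ depends only on $U^\top x'$, the rows of $U$ indexed by $I$ are affinely independent. The same holds for the rows of $V$ indexed by $J$.

Extend $J$ to a set $J'\subseteq J^*$ that indexes an affine basis of the rows of $V$ in $J^*$, and define $I'$ in the same way. As $(B^\top x')_j$ is linear in row $j$ of $V$, we may replace $J^*$ by $J'$ above. Hence $I\subseteq I'$ and $J\subseteq J'$ determine $(x,y)$. Since $|I'|,|J'|\le k+1$, the upper bound follows.

For the lower bound, apply Lemma~\ref{lem:factor} with $A_0=-B_0$ the identity and $t=-1$. Fix a $k$-simplex with $0$ in its interior, and let $P$ and $Q$ consist of its vertices, repeated as evenly as possible. The reduced game is zero-sum, and its only equilibrium is $(0,0)$. Every choice of one copy of each vertex is the support of a unique mixed strategy $x$ with $Px=0$, and likewise for $y$. By Proposition~\ref{prop:vertex}, all these pairs are extremal equilibria of $\GG$.
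\end{proof}

We turn to bounds in terms of the ranks of $A$ and $B$. Here \eqref{eq:cond} is not assumed.

\begin{thm}\label{thm:rank}
Fix $r\ge2$ and $r_A,r_B\ge1$, and let $m,n$ be sufficiently large.
\begin{enumerate}[(i)]
\item The largest number of equilibria of a nondegenerate $m\times n$ game with $\rank A\le r$ is $\Theta((mn)^{\lfloor r/2\rfloor})$. The same is true if also $\rank B\le r$ is required.
\item The largest number of maximal pairs of an $m\times n$ game with $\rank A\le r_A$ and $\rank B\le r_B$ is $\Theta(m^{\lfloor r_A/2\rfloor}n^{\lfloor r_B/2\rfloor})$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The lower bound is Proposition~\ref{prop:odd} with $d=\lfloor r/2\rfloor$. For the upper bound, let $m\ge r+2$, and let $(x,y)$ be an equilibrium with supports $I,J$. By nondegeneracy, $|I|=|J|$, and $I$ and $J$ are exactly the sets of pure best responses. Moreover, $y$ is the only vector $y'$ with support in $J$ and $\ones^\top y'=1$ for which $(Ay')_i$ is constant on $I$. Otherwise we could move along a line of such vectors until a coordinate in $J$ vanishes or a new best response appears, and either event contradicts nondegeneracy. The same holds for $x$. Thus $(I,J)$ determines the equilibrium, and the rows of $A$ indexed by $I$ are affinely independent.

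These rows are exactly the ones that lie on some face of $\conv A^\top$, a polytope of dimension at most $r$. So there are $O(m^{\lfloor r/2\rfloor})$ choices for $I$. Since $|I|\le r+1<m$, the face is proper, and hence $|I|\le r$. Given $I$, the set $J$ corresponds to a face of the convex hull of the columns of $B$ restricted to the rows in $I$. This polytope also has dimension at most $r$, which leaves $O(n^{\lfloor r/2\rfloor})$ choices for $J$.

(ii) The faces $\br(y)$ and $\br(x)$ are preimages of faces of $\conv A^\top$ and $\conv B$. The upper bound thus follows from Propositions~\ref{prop:chains} and~\ref{prop:maximal}.

For the lower bound, let $\Delta\subseteq\R^{r_A}$ and $\Delta'\subseteq\R^{r_B}$ be simplices with $0$ in their interiors. Let $C\subseteq\R^{r_A}$ and $D\subseteq\R^{r_B}$ be cyclic polytopes generated by $\lfloor m/(r_B+1)\rfloor$ and $\lfloor n/(r_A+1)\rfloor$ points. Player~1 chooses $(x',x'')\in C\times\Delta'$, player~2 chooses $(y',y'')\in\Delta\times D$, and the payoffs are $\langle x',y'\rangle$ and $\langle x'',y''\rangle$. By Lemma~\ref{lem:factor}, this is the reduced game of an $m\times n$ game with ranks $r_A$ and $r_B$.

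For any faces $F$ of $C$ and $G$ of $D$, choose $x'\in\ri F$, $y''\in\ri G$, and $y',x''$ with $C^{y'}=F$ and $D^{x''}=G$. This is an equilibrium, so it belongs to some maximal pair. If the equilibria for $(F,G)$ and $(\tilde F,\tilde G)$ belong to the same pair, their strategies can be interchanged. This gives $F\subseteq\tilde F\subseteq F$ and $G\subseteq\tilde G\subseteq G$. Hence there are at least as many maximal pairs as pairs $(F,G)$.
\end{proof}

Two matrices of rank $2d$ may have reduced size as large as $4d$. Proposition~\ref{prop:odd} shows that the order $n^{2d}$ in (i) is reached already at reduced size $2d+1$. By Proposition~\ref{prop:overlay}, no smaller size suffices. Part (i) also confines the gap in Theorem~\ref{thm:main}: for even $k$, nondegenerate games can exceed the order $n^{k-2}$ only if $\rank A=\rank B=k$. We do not know whether they do.

\section{Computing the extremal equilibria}\label{sec:computing}

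The method of \cite[Section 3]{FLR}, applied to the reduced game, lists the vertices of $\epi\bar\xi$ and $\epi\bar\eta$ and then tests all pairs. We first determine how long these lists can be.

\begin{prop}\label{prop:epigraph}
For fixed $k\ge3$, the largest number of vertices of $\epi\bar\xi$ among $n\times n$ games of reduced size $k$ is $\Theta(n^{k-1})$.
\end{prop}
\begin{proof}
The upper bound is Proposition~\ref{prop:overlay}. For odd $k$, the equilibria constructed in Proposition~\ref{prop:odd} give $\Omega(n^{k-1})$ distinct vertices of each of the two epigraphs.

Let $k=2d$, let $S_0$ be as in the proof of Proposition~\ref{prop:even}, and let $\sigma:\R^{2d}\to\R^{2d-1}$ delete the coordinate $u_0$. For each $c$ with $c_d\ge1$, let $F_c$ be the face of $S_0$ indexed by $I_c\setminus\{(d,c_d+1)\}$. These are $\Omega(n^d)$ distinct faces. Use \eqref{eq:recursion} with $\mu_d=0$, omitting the equation for $u_d$. Since $|\tau_{c_d}|<1$, the induction in Lemma~\ref{lem:ray} shows that $\sigma$ maps the vertices of $F_c$ to a basis in which $\sigma g$ has positive coordinates.

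Let $C\subseteq\R^{2d-1}$ be a cyclic polytope with $n-1$ vertices, placed so that at least half of its outer facet normals have a positive inner product with $\sigma g$. Compressing $C$ in the direction of $\sigma g$ makes the directions of these $\Omega(n^{d-1})$ normals tend to that of $\sigma g$. We may thus assume that they have positive coordinates in all of the above bases. Let $T_0\subseteq\R^{2d}$ be a pyramid over $C$ with $\sigma[T_0]=C$. Set $B_0=\sigma^\top\sigma$, and choose $A_0$ so that $A_0+B_0$ is the identity.

For each $F_c$ and each of these normals $\nu$, there is an $x\in\ri F_c$ such that $\sigma x$ is a positive multiple of $\nu$. For this $x$, system \eqref{eq:system} reads $x'\in\aff F_c$, $\sigma x'\in\R\nu$. Its only solution is $x$, because $\sigma$ is injective on the span of $F_c$ and $0\notin\aff F_c$. This gives $\Omega(n^{2d-1})$ distinct vertices, and Lemma~\ref{lem:factor} applies.
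\end{proof}

For odd $k$, testing all pairs of vertices therefore takes $\Theta(n^{2k-2})$ tests in the worst case, the square of the largest possible output. This can be avoided by pairing chains of faces of the strategy sets. We count arithmetic operations and comparisons, and we assume that $\bar A$, $\bar B$, $U$ and $V$ are given.

\begin{prop}\label{prop:algorithm}
For fixed $k\ge3$ and $d=\lfloor k/2\rfloor$, the set $\extNash\bar\GG$ can be listed without repetition in $O((mn)^d+m^{d+1}+n^{d+1})$ operations. For $m=n$, this is $O(n^{2d})$ and is optimal in the worst case.
\end{prop}
\begin{proof}
The beneath-beyond method yields the face lattice of $\bar S$ in $O(m\log m+m^{\lfloor(k+1)/2\rfloor})$ operations \cite[Chapter 8]{Edelsbrunner}. For each face $H$, we compute an affine basis, a point $o_H\in\ri H$ and a vector $\nu_H$ with $\bar S^{\nu_H}=H$. If $H$ is not a vertex, let $o_H$ be the average of the points chosen for its facets. Take $\nu_{\bar S}=0$ and outer normals for the facets of $\bar S$. For any other face, add the vectors of the faces that cover it. The cost is linear in the number of incidences. Let $\Lambda=\{z\mid\bar S^z=\bar S\}$.

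We use the barycentric subdivisions of $\bar S$ and of its normal fan. Every $x\in\bar S$ lies in $\ri\conv\{o_H\mid H\in\CC\}$ for a unique chain $\CC$, and then $\car(x)=\max\CC$. Every $z\in\R^k$ lies in $\Lambda+\sum_{H\in\DD}\R_{>0}\,\nu_H$ for a unique chain $\DD$ containing $\bar S$, and then $\bar S^z=\min\DD$. We call $(\CC,\DD)$ the \emph{type} of $(x,z)$. A type is \emph{admissible} if $\max\CC\subseteq\min\DD$, which means that $x\in\bar S^z$. In that case $\CC\cup\DD$ is a chain, so there are $O(m^d)$ admissible types, and they can be read off the face lattice. We treat $\bar T$ in the same way.

For every admissible type $(\CC,\DD)$ of $\bar S$ and every admissible type $(\CC',\DD')$ of $\bar T$, proceed as follows.
\begin{enumerate}[(A)]
\item Solve \eqref{eq:system} for $x$ with $F=\max\CC$ and $G=\min\DD'$.
\item Solve the corresponding system for $y$ with the faces $\max\CC'$ and $\min\DD$.
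\item Output $(x,y)$ if both systems have exactly one solution, $(x,\bar Ay)$ has type $(\CC,\DD)$, and $(y,\bar B^\top x)$ has type $(\CC',\DD')$.
\end{enumerate}
Each step involves linear systems of bounded size. By Propositions~\ref{prop:flr} and~\ref{prop:vertex}, every output is an extremal equilibrium, and every extremal equilibrium is output exactly once, namely for its own two types. Optimality follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}

For $d=1$, a variant of the construction in Section~\ref{sec:lowrank} can be checked by hand.

\begin{ex}
Let $n\ge3$ and $\tau_i=2i/(n-1)-1$ for $0\le i\le n-1$. Consider the symmetric game
\[
A_{ij}=\frac{1+(-1)^j\tau_i}{(3+\tau_i^2)(3+\tau_j^2)},\qquad B=A^\top .
\]
Both matrices have rank $2$, and the reduced size is $3$ by Lemma~\ref{lem:factor}. For $c,c'\in\{0,\dots,n-2\}$, set $\alpha=\tau_c+\tau_{c+1}$ and $\beta=3-\tau_c\tau_{c+1}$, so that $|\alpha|<\beta$. Let $y$ have support $\{c',c'+1\}$, with $y_j$ proportional to $(3+\tau_j^2)(\beta+(-1)^j\alpha)$. Up to a positive factor, $(Ay)_i$ equals
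\[
\frac{\beta+\alpha\tau_i}{3+\tau_i^2}=1-\frac{(\tau_i-\tau_c)(\tau_i-\tau_{c+1})}{3+\tau_i^2},
\]
which is maximal exactly for $i\in\{c,c+1\}$. Defining $x$ in the same way with $c$ and $c'$ exchanged, we obtain $(n-1)^2$ equilibria, no two of which are interchangeable. The largest experiments in \cite{FLR} use random $500\times500$ games with $\rank A=\rank B=2$. A game of that format can thus have at least $499^2=249\,001$ maximal pairs.
\end{ex}

The second example shows that Theorem~\ref{thm:main} needs $k\ge3$, and it covers the remaining values of $k$.

\begin{ex}
Proposition~\ref{prop:upper} gives $E_1(m,n)=\Theta(1)$. We claim that $E_2(m,n)=\Theta(m+n)$. For the lower bound, let $n\ge m\ge3$. Take $\bar A=0$, the identity as $\bar B$, a triangle with $0$ in its interior as $\bar S$, and an $n$-gon as $\bar T$. Then $(0,y)$ is an extremal equilibrium for every vertex $y$ of $\bar T$.

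For the upper bound, we may assume $\bar B\ne0$ by symmetry. By Proposition~\ref{prop:overlay}, $\epi\bar\xi$ has $O(m+n)$ vertices $(x,\bar\xi(x))$. The partners of $x$ in extremal equilibria are the vertices of $\{y\in\br(x)\mid x\in\br(y)\}$. This set is cut out of $\br(x)$ by at most four inequalities, since the normal cone of $\bar S$ at $x$ lies in the plane. If $\dim\br(x)\le1$, there are at most two partners. Otherwise $x$ is one of the at most two endpoints of $\bar S\cap\ker\bar B^\top$, and there are at most $n+4$ partners.
\end{ex}

\end{document}
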